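# Log-Concavity of Factorized Models and the Critical Rank for Stochastic Training of LoRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Adaptation (LoRA) and the key–query matrices of attention both train a product of two matrices, which makes even a convex loss non-convex. We show that above an explicit rank this non-convexity disappears from the law of the predictions. Our main theorem is that a sum of $r\ge m+2$ independent copies of any $m$ quadratic forms in a centered Gaussian vector is log-concave, in every dimension. This is false for $r\le m$. Hence, for any data and any convex loss of $m$ predictions, the Gibbs law of the predictions of a rank-$r$ factorized model is log-concave at every temperature once $r\ge m+2$. We deduce that for $r\ge m+3$ the Poincaré constant in weight space is bounded independently of the inputs and stays bounded as the temperature $s$ tends to zero. At fixed model size, the SDE that models SGD then reaches accuracy $\varepsilon$ in time $O(\varepsilon^{-2})$. For $r\le m-1$ the same constant can be exponential in $1/s$, even without spurious local minima.

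## 1. Introduction

Some of the most heavily trained parts of current models are products of matrices. An attention head uses its query and key weights only through $W_QW_K^\top$, and LoRA [Hu+22] adapts a frozen layer by adding $UV^\top$ to it. A standard model of stochastic training for such weights $T$, with regularized loss $F$ and temperature $s>0$, is
$$\mathrm dT_t=-\nabla F(T_t)\,\mathrm dt+\sqrt s\,\mathrm dB_t. \tag{1.1}$$
Its speed of convergence is governed by the Poincaré constant of the Gibbs measure $\mu_s\propto e^{-2F/s}$.

Sun, Kumar, Frangi, Mukherjee and Sun [Sun+26] proved that this constant is finite for attention and for LoRA on shallow nets, for any data and model size. They treat the data term as a bounded perturbation of the regularizer, which gives a constant $e^{O(1/s)}$ and a training time $e^{O(1/\varepsilon)}$. Such a bound does not separate the two sources of non-convexity, namely the product and the nonlinearity applied to it. We isolate the first, by considering arbitrary convex losses of $m$ linear measurements of the product.

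For deterministic optimization the relevant rank is about $\sqrt{2m}$. There the set of attainable predictions becomes convex [Bar95, Pat98]. However, (1.1) also responds to the *volume* of the weights that realize each prediction. This leads to two questions.

> **Q1:** *At what rank is that volume a log-concave function of the predictions, for all data?*

> **Q2:** *At what rank does the factorization stop causing exponentially slow mixing, for all data?*

We show that both answers are $m$, up to a small additive constant.

### 1.1. Summary of Results

**Theorem 1.1 (Informal Statement of Log-Concavity).** *If $r\ge m+2$, then for every convex loss, data set, model size, weight decay and temperature, the $m$ predictions of a rank-$r$ factorized model have a log-concave Gibbs law. For the mean square loss this law has Poincaré constant at most $ms/2$. If $r\le m$, log-concavity can fail.*

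This combines Theorem 3.1 and Corollary 3.2.

**Theorem 1.2 (Informal Statement of the Critical Rank for Training).** *If $r\ge m+3$, the Poincaré constant of $\mu_s$ is at most $C(L_0+s)/\lambda$. Here $L_0$ is the loss of the unadapted model, $\lambda$ is the weight decay, and $C$ depends only on the sizes of the factors. At fixed sizes, (1.1) reaches accuracy $\varepsilon$ in time $O(\varepsilon^{-2})$. If $r\le m-1$, there are least-squares problems with $L_0=2$ and $\lambda=1$ whose Poincaré constant is at least $e^{(1/2-o(1))/s}$.*

This combines Theorems 3.4–3.6. The constant $C$ comes from a compactness argument, and we do not claim that it is polynomial in the sizes.

### 1.2. Literature Review

The convexity of images of quadratic maps goes back to Dines [Din41]. By the rank bound of Barvinok [Bar95] and Pataki [Pat98], the image of $T\mapsto(\operatorname{tr}T^\top A_iT)_{i\le m}$ on $\mathbb R^{N\times r}$ is convex when $(r+1)(r+2)/2>m$. Our main theorem is the counterpart of this fact for the image *measure*.

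Two cases of it follow from Prékopa's theorem [Pre73]. One is $r\ge N+1$, where the Wishart law is itself log-concave. The other is that of commuting $A_i$ with $r\ge2$. For $r<N$ the Wishart law is singular and has non-convex support, so this argument does not extend. The image measures have been studied as numerical measures of matrices [GS12], and as Riesz kernels of determinantal polynomials in connection with complete monotonicity [SS14]. We know of no earlier log-concavity theorem for them, uniform in $N$, at a rank linear in $m$.

Three ingredients of our proof have precedents. Rotating two copies of a Gaussian is a device of Brascamp and Lieb [BL75]. Studying central sections through Fourier integrals in polar coordinates is the method of [Kol05]. Lemma 4.1 is a form of the radial equation for the Dunkl kernel [Dun91, Opd93], and we derive it directly. The main new ingredient is Lemma 4.2, which turns a spectral gap into the positivity of an oscillatory integral.

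#### 1.2.1. Review of Existing Results on Provable Training of Factorized Models

Factorized semidefinite programs generically have no spurious local minima above rank $\sqrt{2m}$ [BM05, BVB16]. Jang, Lee and Ryu [JLR24] prove the analogue for linearized LoRA with a generic perturbation of the loss.

For Langevin dynamics, Moitra and Risteski [MR20] prove fast mixing near the optima of matrix factorization, sensing and completion problems. Global functional inequalities are known under non-degeneracy assumptions on the critical points [LE23, Cap+26], and under a local Polyak–Łojasiewicz condition [GHS25]. Their constants depend on the landscape, and hence on the data. Tsipory et al. [Tsi+26] bound the training loss of deep nets directly, under a data separability assumption and at a width that grows with the inverse temperature.

Our lower bound uses the large volume carried by rank-deficient factorizations. This effect is familiar in singular learning theory [AW05, FMY26].

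#### 1.2.2. Organization

Section 2 defines the models and Section 3 states the results. Section 4 proves the main theorem from two lemmas, whose proofs are in Appendix C. Appendix A proves the SDE convergence, Appendix B bounds the Poincaré constant, and Appendix D proves the lower bound.

## 2. Mathematical Setup

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, and $\mathrm{Sym}_N$ for the real symmetric $N\times N$ matrices.

**Definition 2.1 (Log-Concavity and the Poincaré Constant).** A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. This class is closed under weak limits [Bor74]. The Poincaré constant $C_{\rm PI}(\pi)$ is the least $C$ such that $\operatorname{Var}_\pi f\le C\int|\nabla f|^2\,\mathrm d\pi$ for all $f\in C_c^\infty$.

**Definition 2.2 (Factorized Model).** Given arbitrary $A_1,\dots,A_m\in\mathrm{Sym}_N$, the predictions of the weights $T\in\mathbb R^{N\times r}$ are
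$$\hat y(T)=\big(\langle T,A_iT\rangle\big)_{i=1}^m\in\mathbb R^m .$$
We put $D=Nr$. A *LoRA model* is the case
$$T=\begin{pmatrix}U\\V\end{pmatrix},\qquad A_i=\frac12\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix},\qquad \hat y_i=\langle X_i,UV^\top\rangle ,$$
with $U\in\mathbb R^{p\times r}$, $V\in\mathbb R^{d\times r}$ and $X_i\in\mathbb R^{p\times d}$.

**Definition 2.3 (Loss with Weight Decay).** Let $\ell:\mathbb R^m\to[0,\infty)$ be convex and $C^2$, and let $\lambda,s>0$. Set
$$F(T)=\ell(\hat y(T))+\frac\lambda2|T|^2,\qquad \mu_s(\mathrm dT)\propto e^{-2F(T)/s}\,\mathrm dT,\qquad L_0=\ell(0).$$
The optimum without a rank constraint is
$$F^\star=\min_{X\succeq0}\Big\{\ell\big((\langle A_i,X\rangle)_i\big)+\frac\lambda2\operatorname{tr}X\Big\}\le\inf F .$$

**Remark 2.4.** These definitions cover the following models.

- LoRA on a last layer, or on any layers of a linearized network. Several adapters are handled by stacking their factors.
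- Multi-head linear attention with fixed value matrices, and softmax attention trained with the log-loss on its attention weights.
- Depth-2 nets $x\mapsto|T^\top x|^2$ with quadratic activation, where $A_i=x_ix_i^\top$.

The nonlinear regression losses of [Sun+26] also have the form $\ell(\hat y)$, where $\hat y$ lists the attention logits or the changes in the pre-activations. There $\ell$ is not convex. Theorem 3.1 applies to their $\hat y$, but our convergence results do not apply to their losses.

## 3. Main Results

**Theorem 3.1 (Quadratic Images of Gaussian Matrices are Log-Concave).** *Let $T\in\mathbb R^{N\times r}$ have independent standard Gaussian entries.*

*(a) If $r\ge m+2$, then $\hat y(T)$ has a log-concave law for every $N$ and all $A_1,\dots,A_m\in\mathrm{Sym}_N$.*

*(b) If $r\le m$, there is a LoRA model for which it does not.*

The proof is in Section 4. Two consequences are immediate.

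**Corollary 3.2 (The Gibbs Law of the Predictions).** *Let $r\ge m+2$. For all data and all $\lambda,s>0$, the law $\nu_s$ of $\hat y$ under $\mu_s$ is log-concave. If $\nabla^2\ell\succeq\kappa I$ with $\kappa>0$, then*
$$C_{\rm PI}(\nu_s)\le\frac{s}{2\kappa},\qquad \operatorname{Ent}_{\nu_s}(f^2)\le\frac s\kappa\int|\nabla f|^2\,\mathrm d\nu_s .$$

*Proof.* The measure $\nu_s$ has density proportional to $e^{-2\ell/s}$ with respect to a dilate of the law in Theorem 3.1(a). So it is log-concave, and $(2\kappa/s)$-strongly log-concave in the second case. The inequalities follow from the Bakry–Émery criterion [BGL14], after the usual smoothing of the convex potential. ∎

For the mean square loss $\frac1{2m}|\hat y-y|^2$ we have $\kappa=1/m$.

**Corollary 3.3 (Volumes of Intersections of Quadrics).** *Suppose that $A_1,\dots,A_m$ are linearly independent, that their span contains a positive definite matrix, and that $r\ge m+2$. Then the image of Lebesgue measure under $\hat y$ has a log-concave density. Equivalently, on the cone $\sum_i\theta_iA_i\succ0$, the function $\det(\sum_i\theta_iA_i)^{-r/2}$ is the Laplace transform of a log-concave function.*

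*Proof.* After a linear change of variables in $\mathbb R^N$, the span contains $I$. The Gaussian weight is then the exponential of a linear function of $\hat y$, so removing it preserves log-concavity. Linear independence makes the support full-dimensional. The second formulation is the Gaussian integral formula. ∎

We now turn to weight space.

**Theorem 3.4 (A Poincaré Constant Uniform in the Data and the Temperature).** *Let $r\ge m+3$. There is $C=C(N,r)<\infty$ such that for all $A_1,\dots,A_m$, all $\ell$ as in Definition 2.3, and all $\lambda,s>0$,*
$$C_{\rm PI}(\mu_s)\le C\,\frac{L_0+s}{\lambda}.$$

The proof is in Appendix B.

**Theorem 3.5 (Convergence of the SDE).** *Let $r\ge m+3$, $\varepsilon>0$ and $s=\varepsilon/D$. Let $\gamma=\mathcal N(0,\frac s{2\lambda}I_D)$, and let $L_1$ be a median of $\ell(\hat y)$ under $\gamma$. Start (1.1) from $\gamma$ conditioned on $\{\ell(\hat y)\le L_1\}$. Then $\mathbb EF(T_t)-F^\star\le\varepsilon$ whenever*
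$$t\ge\frac{C(N,r)}{\lambda}\Big(1+\frac{DL_0}{\varepsilon}\Big)\Big(1+\frac{2DL_1}{\varepsilon}\Big).$$

The proof is in Appendix A.

**Theorem 3.6 (Exponentially Slow Mixing Below the Critical Rank).** *Let $1\le r\le m-1$ and $0<s\le1/16$. There is a least-squares LoRA problem with $L_0=2$ and $\lambda=1$ such that every critical point of $F$ is a global minimum or a strict saddle, and*
$$C_{\rm PI}(\mu_s)\ge e^{-14}\,s^{(m-r+1)/2}\,e^{1/(2s)} .$$

The proof is in Appendix D. The inputs in this example depend on $s$ and are badly scaled. By Theorem 3.4, no scaling of the inputs has this effect when $r\ge m+3$.

## 4. Proof of Log-Concavity for Factorized Models

Let $O$ be Haar distributed on the orthogonal group $\mathrm O(2r)$, and let $Y$ consist of its first $r$ columns. Put
$$J=O\operatorname{diag}(I_r,-I_r)\,O^\top=2YY^\top-I .$$
Note that $J$ and $-J$ have the same law.

For an $r$-element set $S\subset\{1,\dots,2r\}$, let $Y_S$ be the submatrix of $Y$ with rows in $S$, and let $\pi_S=(\det Y_S)^2$. The Cauchy–Binet formula gives $\sum_S\pi_S=1$. Write $S'\sim S$ when $|S\cap S'|=r-1$, and define
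$$(\Lambda v)_S=\frac12\sum_{S'\sim S}(v_S-v_{S'}).$$
This is half the Laplacian of the Johnson graph. Its eigenvalues are $j(2r+1-j)/2$ for $0\le j\le r$, and its kernel consists of the constants [DS87]. Thus **its spectral gap is $r$.**

**Lemma 4.1 (Integration by Parts on the Grassmannian).** *Let $H=\operatorname{diag}(h_1,\dots,h_{2r})$, $\xi=\operatorname{tr}(HJ)$ and $\omega_S=\sum_{a\in S}h_a-\sum_{a\notin S}h_a$. For every smooth $g:\mathbb R\to\mathbb C$,*
$$\mathbb E\big[g'(\xi)(\omega_S-\xi)\,\pi_S\big]=\mathbb E\big[g(\xi)\,(\Lambda\pi)_S\big].$$

**Lemma 4.2 (Positivity Up to the Spectral Gap).** *For every $H\in\mathrm{Sym}_{2r}$, every $x>0$ and every $0<q\le r$, the number*
$$\mathbb E\big(x-\mathrm i\operatorname{tr}(HJ)\big)^{-q}$$
*is real and positive.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 3.1.* Steps 1 to 4 prove (a), and Step 5 proves (b).

**(Step 1: Smoothing Within the Class.)** For each $i\le m$, append four new rows $w_{i1},\dots,w_{i4}\in\mathbb R^r$ to $T$, and add
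$$\eta\big(|w_{i1}|^2+|w_{i2}|^2-|w_{i3}|^2-|w_{i4}|^2\big)$$
to $\hat y_i$. The result is again a factorized model with the same $m$ and $r$.

The added vector is independent of the original predictions. It has an everywhere positive density and the characteristic function $\prod_i(1+4\eta^2\theta_i^2)^{-r}$. Since $r\ge3$, this function is integrable against $1+|\theta|^2$.

As $\eta\to0$ the new law converges weakly to the old one. We may therefore assume that $\hat y(T)$ has a positive density $f$ with bounded continuous derivatives up to order two.

**(Step 2: Two Copies.)** Fix $e\in\mathbb R^m$ and a continuous, compactly supported $\chi\ge0$. Define
$$G(\delta)=\int\chi(\sigma)\,f(\sigma+\delta/2)\,f(\sigma-\delta/2)\,\mathrm d\sigma .$$
Then $G$ is integrable, has bounded continuous derivatives up to order two, and satisfies
$$\partial_e^2G(0)=\frac12\int\chi\,f^2\,\partial_e^2\log f . \tag{4.1}$$
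Since $\chi$ and $e$ are arbitrary, it suffices to show that $\partial_e^2G(0)\le0$.

If $T'$ is an independent copy of $T$, the Fourier transform of $G$ is
$$\widehat G(\theta)=\mathbb E\Big[\chi\Big(\frac{\hat y(T)+\hat y(T')}2\Big)\,e^{\mathrm i\langle\theta,\;\hat y(T)-\hat y(T')\rangle}\Big].$$

**(Step 3: Averaging Over Rotations.)** Let $Z=[T,T']\in\mathbb R^{N\times2r}$ and $H_\theta=\sum_i\theta_iZ^\top A_iZ$. Then
$$\hat y_i(T)+\hat y_i(T')=\operatorname{tr}(Z^\top A_iZ),\qquad \langle\theta,\hat y(T)-\hat y(T')\rangle=\operatorname{tr}\big(H_\theta\operatorname{diag}(I_r,-I_r)\big).$$
Take $O$ independent of $Z$. Replacing $Z$ by $ZO$ preserves its law and leaves the first expression unchanged. Writing $\chi_Z\ge0$ for the value of $\chi$, we obtain
$$\widehat G(\theta)=\mathbb E_Z\Big[\chi_Z\;\mathbb E_J\,e^{\mathrm i\operatorname{tr}(H_\theta J)}\Big]. \tag{4.2}$$

**(Step 4: Polar Coordinates.)** For $x>0$, let $P_x$ be the Poisson kernel on $\mathbb R^m$, whose Fourier transform is $e^{-x|\theta|}$. Fourier inversion gives
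$$-(P_x*\partial_e^2G)(0)=(2\pi)^{-m}\int_{\mathbb R^m}\langle\theta,e\rangle^2\,\widehat G(\theta)\,e^{-x|\theta|}\,\mathrm d\theta .$$
Insert (4.2) and write $\theta=tv$ with $t>0$ and $|v|=1$. All integrals converge absolutely, and for real $\xi$,
$$\int_0^\infty t^{m+1}e^{-(x-\mathrm i\xi)t}\,\mathrm dt=(m+1)!\,(x-\mathrm i\xi)^{-(m+2)} .$$
Therefore
$$-(P_x*\partial_e^2G)(0)=\frac{(m+1)!}{(2\pi)^m}\,\mathbb E_Z\Big[\chi_Z\int_{\mathbb S^{m-1}}\langle v,e\rangle^2\;\mathbb E_J\big(x-\mathrm i\operatorname{tr}(H_vJ)\big)^{-(m+2)}\,\mathrm dv\Big].$$
Since $m+2\le r$, Lemma 4.2 shows that the right side is nonnegative. As $\partial_e^2G$ is bounded and continuous, the left side tends to $-\partial_e^2G(0)$ when $x\downarrow0$. By (4.1), $\log f$ is concave.

**(Step 5: Failure at Rank $r\le m$.)** Take $p=1$, $d=m$, $U=u^\top$ and $X_i=e_i^\top$, so that $\hat y=Vu$. Its density at $y$ is
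$$\mathbb E\big[(2\pi|u|^2)^{-m/2}e^{-|y|^2/(2|u|^2)}\big].$$
For $r\le m$ we have $\mathbb E|u|^{-m}=\infty$, so this density tends to infinity as $y\to0$. A log-concave probability density is bounded. ∎

**Remark 4.3 (The Remaining Rank).** The theorem leaves only $r=m+1$ undecided. For $m\in\{1,3,7\}$, log-concavity holds at that rank too.

Indeed, for $r\in\{2,4,8\}$ the Hurwitz–Radon theorem gives $r+1$ anticommuting symmetric orthogonal matrices $J_0,\dots,J_r$ of size $2r$. Then $J$ has the law of $O(\sum_jv_jJ_j)O^\top$, with $v$ uniform on $\mathbb S^r$. So $\operatorname{tr}(HJ)$ has the law of $Rv_0$ for some $R\ge0$ independent of $v$. The beta integral gives $\mathbb E_v(x-\mathrm iRv_0)^{-r}=(x^2+R^2)^{-r/2}$. Differentiating in $x$ extends Lemma 4.2 to $q=r+1$, which is what Step 4 needs.

## 5. Conclusion

The predictions of a factorized model fill a convex set from rank about $\sqrt{2m}$. For general data, their Gibbs law becomes log-concave only at rank $m+1$ or $m+2$. Within an additive constant, the same rank separates Poincaré constants that are uniform in the data and the temperature from exponentially large ones.

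Three questions remain. We expect Theorem 3.1(a) to hold at $r=m+1$ for every $m$. The ranks $m$, $m+1$ and $m+2$ lie between Theorems 3.4 and 3.6. Finally, although Corollary 3.2 is dimension-free, we do not know whether the constant $C(N,r)$ in weight space can be taken polynomial at the critical rank.

## Appendix A. Proof of SDE Convergence

The following notation is used here and in Appendix B. Let $\mathcal A=\operatorname{span}\{I,A_1,\dots,A_m\}$ and $k=\dim\mathcal A\le m+1$. Let $\Pi$ be the orthogonal projection of $\mathrm{Sym}_N$ onto $\mathcal A$, and put
$$z(T)=\Pi(TT^\top).$$
Since $\operatorname{tr}z(T)=|T|^2$, the map $z$ is proper. We have $F=\mathcal F\circ z$ for a convex function $\mathcal F$ on $\mathcal A$. Also $F^\star=\mathcal F(z^\star)$, where $z^\star=\Pi X^\star$ for some $X^\star\succeq0$.

For a unit vector $u\in\mathbb R^N$, write $T=T_0+uw^\top$ with $T_0^\top u=0$ and $w\in\mathbb R^r$. Define
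$$W_u(T_0)=\{T_0^\top Au:A\in\mathcal A\}^\perp\subset\mathbb R^r .$$
The choice $A=I$ gives the zero vector, so $n_u:=\dim W_u\ge r-k+1\ge r-m$. Suppose $w=w_1+w_2$ with $w_2\in W_u$ and $w_1\perp w_2$. Expanding $\langle A,TT^\top\rangle$ gives
$$z(T)=z(T_0+uw_1^\top)+|w_2|^2\,\Pi(uu^\top). \tag{A.1}$$

The next lemma is a factorized analogue of a standard estimate for convex potentials [KV06].

**Lemma A.1 (Excess Loss Under the Gibbs Measure).** *If $r\ge m+2$, then $\mathbb E_{\mu_s}e^{(F-F^\star)/s}\le2^{D/2}$.*

*Proof.* We claim that for measurable $g\ge0$ and $X\succeq0$,
$$\int g(z(T)+\Pi X)\,\mathrm dT\le\int g(z(T))\,\mathrm dT. \tag{A.2}$$
By iteration, it suffices to treat $X=t_0uu^\top$ with $t_0\ge0$. Fix $T_0$, a plane in $W_u(T_0)$, and the component $w_1$ of $w$ orthogonal to that plane. By (A.1), the integral of $g(z(T))$ over the plane is
$$\pi\int_0^\infty g\big(z(T_0+uw_1^\top)+t\,\Pi(uu^\top)\big)\,\mathrm dt .$$
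Adding $\Pi X$ changes the lower limit to $t_0$. Fubini's theorem gives (A.2).

Let $Z_s=\int e^{-2F/s}\,\mathrm dT$. By convexity, (A.2) and scaling, in that order,
$$\int e^{-(F+F^\star)/s}\,\mathrm dT\le\int e^{-\frac2s\mathcal F\left(\frac{z(T)+z^\star}2\right)}\mathrm dT\le\int e^{-\frac2s\mathcal F\left(\frac{z(T)}2\right)}\mathrm dT=2^{D/2}Z_s .$$
Divide by $Z_s$. ∎

*Proof of Theorem 3.5.* Since $\ell$ is convex and nonnegative,
$$\langle T,\nabla F\rangle=2\langle\hat y,\nabla\ell(\hat y)\rangle+\lambda|T|^2\ge\lambda|T|^2-2L_0. \tag{A.3}$$
So (1.1) does not explode. It is reversible for $\mu_s$, with Dirichlet form $\frac s2\int|\nabla f|^2\mathrm d\mu_s$. By [BGL14, Chapter 4], its law $p_t$ satisfies
$$\chi^2(p_t\|\mu_s)\le e^{-st/C_{\rm PI}(\mu_s)}\,\chi^2(p_0\|\mu_s).$$

We have $\mathrm d\mu_s/\mathrm d\gamma\ge e^{-2\ell(\hat y)/s}$, so $\chi^2(p_0\|\mu_s)\le\sup \mathrm dp_0/\mathrm d\mu_s\le2e^{2L_1/s}$. For the stated $t$, Theorem 3.4 gives $\chi^2(p_t\|\mu_s)\le1$, and hence $\mathrm{KL}(p_t\|\mu_s)\le\log2$. The variational formula for relative entropy and Lemma A.1 now yield
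$$\mathbb EF(T_t)-F^\star\le s\,(1+D/2)\log2\le sD=\varepsilon. \qquad∎$$

## Appendix B. Bounding the Poincaré Constant in Weight Space

*Proof of Theorem 3.4.* We use a two-scale decomposition along $z$, as in [GOVW09]. Theorem 3.1 controls the law of $z$. The remaining work is to control the fibres of $z$ uniformly, including those that are nearly singular.

Throughout, $k\le r-2$, and $c,C>0$ depend only on $N$ and $r$. Let $\mathcal C=\Pi\{X\succ0\}$, an open convex cone with closure $\Pi\{X\succeq0\}$. Define
$$\beta(T)=\sup\{|A|:A\in\mathcal A,\ |AT|\le1\}.$$
The adjoint of $\mathrm dz_T$ is $A\mapsto2AT$. So $T$ is a regular point of $z$ exactly when $\beta(T)<\infty$.

By properness and Sard's theorem, the regular values form an open set of full measure. For a regular value $z_0\in\mathcal C$, let $\mathbb E_{z_0}$ be the expectation under the normalized coarea measure on the fibre, which is nonempty by Step 2. This is the conditional law of $\mu_s$ given $z=z_0$, for every $\ell$, $\lambda$ and $s$. We write $\nabla_{\rm tan}$ for the gradient along fibres.

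**(Step 1: Normalizing a Fibre.)** Given $z_0\in\mathcal C$, let $\Sigma$ maximize $\log\det$ on the bounded set $\{X\succ0:\Pi X=z_0\}$. Optimality gives $\Sigma^{-1}\in\mathcal A$. Substitute
$$T=\Sigma^{1/2}T',\qquad \mathcal A'=\Sigma^{1/2}\mathcal A\,\Sigma^{1/2}.$$
Then $I\in\mathcal A'$. The new statistic $z'$ is an invertible linear function of $z$, and $z_0$ corresponds to $z'=I$. We record two facts about this substitution.

- Gradients satisfy $|\nabla_{T'}f|^2\le(\operatorname{tr}z_0)\,|\nabla_Tf|^2$, since $\operatorname{tr}\Sigma=\operatorname{tr}z_0$.
- If $z_0\pm\zeta\in\overline{\mathcal C}$, then the image $\zeta'$ of $\zeta$ has $|\zeta'|\le N$. Indeed, $I\pm\zeta'$ are projections of positive semidefinite matrices whose traces add up to $2N$.

In Steps 2 to 4 we take $z_0=I$, with $\mathcal A\ni I$ arbitrary.

Fix unit vectors $u_1,\dots,u_L$ such that the matrices $u_lu_l^\top$ form a basis of $\mathrm{Sym}_N$ whose coordinate functionals $\tau_l$ satisfy $\tau_l(I)>0$. To find them, take any basis of positive semidefinite rank-one matrices and apply the congruence that sends their sum to $I$. Then
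$$\max_l|u_l^\top Au_l|\ge c|A|\qquad(A\in\mathrm{Sym}_N). \tag{B.1}$$

**(Step 2: Connectedness.)** We claim that the set $M^\circ$ of regular points of $z^{-1}(I)$ is nonempty and connected, even when $I$ is a critical value.

Let $u$ be a unit vector, let $a\ge0$, and let $v\in\mathbb R^r$ be a unit vector orthogonal to $T^\top\mathcal Au$. We call $\widetilde T=T+a\,uv^\top$ an *insertion* of $u$ with amplitude $a$. For $A\in\mathcal A$,
$$z(\widetilde T)=z(T)+a^2\,\Pi(uu^\top),\qquad u^\top A\widetilde Tv=a\,u^\top Au. \tag{B.2}$$

Insertions can be made continuously along any continuous semialgebraic path of pairs $(T,a)$, provided we allow pauses. A semialgebraic choice of $v$ has finitely many jumps, and its one-sided limits are admissible. At a jump we pause the path and join these limits inside the unit sphere of $(T^\top\mathcal Au)^\perp$. This sphere is connected because $r-k\ge2$.

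Given $T_-,T_+\in M^\circ$, start with the path equal to $|t|T_-$ on $[-1,0]$ and to $tT_+$ on $[0,1]$. Along it, $z=t^2I$. For a small $\eta>0$, make two rounds of insertions:

1. Insert $u_1,\dots,u_L$ with $a^2=(1-t^2)(\tau_l(I)-\eta^{2l})$.
2. Insert $u_1,\dots,u_L$, in this order, with $a=\sqrt{1-t^2}\,\eta^l$.

By (B.2), the resulting path lies in $z^{-1}(I)$ and joins $T_-$ to $T_+$.

For $A\in\mathcal A$ with $|A|=1$, choose $l$ by (B.1). Apply (B.2) to the $l$-th insertion of the second round, and bound the later insertions by their amplitudes. The final point $T$ satisfies
$$|AT|\ge\sqrt{1-t^2}\;\eta^l\Big(c-\frac\eta{1-\eta}\Big)>0\qquad(|t|<1).$$
So the path stays in $M^\circ$. The same insertions applied to $T=0$, with $t=0$, show that $M^\circ$ is nonempty.

**(Step 3: A Hardy Inequality.)** We claim that if $I$ is a regular value, then for smooth $\varphi$,
$$\mathbb E_I[\beta^2\varphi^2]\le C\,\mathbb E_I\big[\varphi^2+|\nabla_{\rm tan}\varphi|^2\big]. \tag{B.3}$$

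In the notation of Appendix A, let $w_\perp$ be the projection of $w$ onto $W_u(T_0)$. Put
$$\rho_u=|w_\perp|,\qquad E_u=u\,w_\perp^\top/\rho_u^2 .$$
Then $|E_u|=1/\rho_u$, and (A.1) gives $\mathrm dz(E_u)=2\Pi(uu^\top)$. Since $n_u\ge3$, the function $\rho_u^{-2}$ is locally integrable. Integrating by parts in $w$ with $T_0$ fixed gives
$$\int\langle\nabla g,E_u\rangle\,\mathrm dT=-\int g\,\frac{n_u-2}{\rho_u^2}\,\mathrm dT\qquad(g\in C_c^1). \tag{B.4}$$

For $A\in\mathcal A$, the projection of $T^\top Au$ onto $W_u$ is $(u^\top Au)w_\perp$. Hence $|AT|\ge|u^\top Au|\,\rho_u$, and (B.1) gives
$$\beta^2\le C\sum_l\rho_{u_l}^{-2}. \tag{B.5}$$

Consider the field $E=\sum_l\tau_l(z)E_{u_l}-T$. It is tangent to the fibres, because $\mathrm dz(E)=2\Pi z-2z=0$. Let $h\ge0$ be a smooth function of $z$, supported in a small neighbourhood of $I$ where $c\le\tau_l\le C$ for all $l$.

Apply (B.4) with $u=u_l$ and $g=\varphi^2h\,\tau_l(z)$, and sum over $l$. Then subtract the identity $\int\langle\nabla(\varphi^2h),T\rangle=-D\int\varphi^2h$. The derivatives of $h$ cancel, and $\sum_l\tau_l(\Pi(u_lu_l^\top))=\operatorname{tr}\Pi=k$. We get
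$$\int h\varphi^2\sum_l\tau_l\,\frac{n_{u_l}-2}{\rho_{u_l}^2}=(D-2k)\int h\varphi^2-2\int h\varphi\,\langle\nabla_{\rm tan}\varphi,E\rangle .$$

On the support of $h$ we have $|E|^2\le C(1+\sum_l\rho_{u_l}^{-2})$. Young's inequality absorbs the singular part of the last term into the left side. With (B.5), this gives
$$\int h\beta^2\varphi^2\le C\int h\,(\varphi^2+|\nabla_{\rm tan}\varphi|^2).$$
These integrands are continuous near the compact regular fibre $z^{-1}(I)$. Letting $h$ concentrate at $I$ proves (B.3).

**(Step 4: A Uniform Poincaré Inequality on Fibres.)** We claim that whenever $I$ is a regular value,
$$\operatorname{Var}_If\le C\,\mathbb E_I|\nabla_{\rm tan}f|^2. \tag{B.6}$$

Suppose not. Then there are spaces $\mathcal A_j\ni I$, with regular fibres $M_j$ over $I$, and functions $f_j$ on $M_j$ with mean $0$, variance $1$ and energy tending to $0$. Passing to a subsequence, the $\mathcal A_j$ have a common dimension and converge to some $\mathcal A\ni I$. All the fibres lie on the sphere $|T|^2=N$, on which $1/\beta_j\to1/\beta$ uniformly.

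Let $M^\circ$ be the regular part of the limit fibre. By the implicit function theorem, each point of $M^\circ$ has a neighbourhood in which the $M_j$ are graphs converging smoothly to $M^\circ$, together with their coarea measures. For each $R$, finitely many such neighbourhoods cover $M_j\cap\{\beta_j\le R\}$ for all large $j$.

Applying (B.3) to $1$ and to $f_j$ gives
$$\mathbb E\big[(1+f_j^2)\,\mathbf 1_{\{\beta_j>R\}}\big]\le C/R^2 .$$
Thus no mass is lost at the singular points, and the total coarea masses of the $M_j$ converge to that of $M^\circ$, which is finite and positive. By Rellich's theorem, a subsequence of the $f_j$ converges in $L^2$, in each neighbourhood, to a locally constant function on $M^\circ$. By the last display, this function has mean $0$ and variance $1$. This contradicts Step 2.

**(Step 5: Variation Between Fibres.)** Let $f\in C_c^\infty(\mathbb R^{N\times r})$ and $\bar f(z_0)=\mathbb E_{z_0}f$. First suppose that $z_0=I$ is a regular value.

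For $\zeta\in\mathcal A$, let $E^\zeta$ be the least-norm solution of $\mathrm dz(E^\zeta)=\zeta$. The pseudo-inverse of $\mathrm dz_T$ has norm $\beta/2$, and $\mathrm dz_T$ is linear in $T$. Hence
$$|E^\zeta|\le\beta|\zeta|,\qquad|\operatorname{div}E^\zeta|\le C\beta^2|\zeta| .$$
Differentiating along the flow of $E^\zeta$ gives
$$\partial_\zeta\bar f(I)=\mathbb E_I\langle\nabla f,E^\zeta\rangle+\mathbb E_I\big[(f-\bar f(I))\operatorname{div}E^\zeta\big].$$
By Cauchy–Schwarz, (B.3) and (B.6),
$$|\partial_\zeta\bar f(I)|^2\le C|\zeta|^2\,\mathbb E_I[\beta^2]\;\mathbb E_I\big[|\nabla f|^2+\beta^2(f-\bar f(I))^2\big]\le C|\zeta|^2\,\mathbb E_I|\nabla f|^2 .$$
Undoing the normalization of Step 1, we find at every regular value $z_0\in\mathcal C$ that
$$\operatorname{Var}_{z_0}f+\sup_{z_0\pm\zeta\in\overline{\mathcal C}}|\partial_\zeta\bar f(z_0)|^2\le C\,(\operatorname{tr}z_0)\;\mathbb E_{z_0}|\nabla f|^2. \tag{B.7}$$

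We must also check that $\bar f$ does not jump at critical values. Since $k\le r-2$, Corollary 3.3 shows that the image of Lebesgue measure under $z$ has a log-concave density $K$. Its support is $\overline{\mathcal C}$ by Steps 1 and 2, so $K$ is positive and locally Lipschitz on $\mathcal C$.

The field $\frac12\sum_l\tau_l(\zeta)E_{u_l}$ is mapped to $\zeta$ by $\mathrm dz$. By (B.4), both this field and its distributional divergence are locally integrable. Testing against $f\cdot h(z)$ shows that $\partial_\zeta(K\bar f)$ is locally integrable. Hence $\bar f\in W^{1,1}_{\rm loc}(\mathcal C)$, and (B.7) makes $\bar f$ locally Lipschitz.

**(Step 6: The Log-Concave Marginal.)** Let $\mu^R$ be $\mu_s$ conditioned on $\{|T|\le R\}$. The law $\nu$ of $z$ under $\mu^R$ has density proportional to $Ke^{-2\mathcal F/s}$ on the convex body $\mathcal K=\overline{\mathcal C}\cap\{\operatorname{tr}z\le R^2\}$. It is therefore log-concave.

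We use the isoperimetric inequality of Lovász and Vempala [LV07]. For a log-concave probability measure $\nu$ on a convex body $\mathcal K$ and a measurable partition $\mathcal K=S_1\cup S_2\cup S_3$,
$$\nu(S_3)\ge d_{\mathcal K}(S_1,S_2)\,\nu(S_1)\,\nu(S_2),$$
where $d_{\mathcal K}$ is the cross-ratio distance. Since $d_{\mathcal K}$ dominates the Hilbert metric $\log(1+d_{\mathcal K})$, the Cheeger constant of $\nu$ in that metric is at least $1/2$. A tangent vector $\zeta$ of Hilbert length at most $1$ at $z$ satisfies $z\pm\zeta\in\mathcal K$. So Cheeger's inequality gives
$$\operatorname{Var}_\nu\bar f\le16\int\sup_{z\pm\zeta\in\mathcal K}|\partial_\zeta\bar f(z)|^2\,\mathrm d\nu(z).$$
Together with (B.7) and the law of total variance, this yields
$$\operatorname{Var}_{\mu^R}f\le CR^2\int|\nabla f|^2\,\mathrm d\mu^R. \tag{B.8}$$

**(Step 7: The Tails.)** We finish with a Lyapunov argument as in [BBCG08]. Let $\varphi$ be $f$ minus its $\mu^R$-mean. Integration by parts against the field $T$, justified by a cutoff and (A.3), gives
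$$\int\varphi^2\Big(\frac2s\langle T,\nabla F\rangle-D\Big)\mathrm d\mu_s\le\frac\lambda s\int|T|^2\varphi^2\,\mathrm d\mu_s+\frac s\lambda\int|\nabla f|^2\,\mathrm d\mu_s .$$
Put $\Gamma=4L_0+Ds$. By (A.3),
$$\int\varphi^2\,(\lambda|T|^2-\Gamma)\,\mathrm d\mu_s\le\frac{s^2}\lambda\int|\nabla f|^2\,\mathrm d\mu_s .$$
Choose $R^2=2\Gamma/\lambda$, so that $\lambda|T|^2-\Gamma\ge\Gamma-2\Gamma\,\mathbf 1_{\{|T|\le R\}}$. With (B.8),
$$\operatorname{Var}_{\mu_s}f\le\int\varphi^2\,\mathrm d\mu_s\le\Big(2CR^2+\frac{s^2}{\lambda\Gamma}\Big)\int|\nabla f|^2\,\mathrm d\mu_s .$$
The constant is at most $C(L_0+s)/\lambda$. ∎

## Appendix C. Proofs of the Intermediate Lemmas Needed for Theorem 3.1

*Proof of Lemma 4.1.* For $a<b$, let $\Omega_{ab}=e_ae_b^\top-e_be_a^\top$, and let $\partial_{ab}$ denote differentiation along the rotation $Y\mapsto e^{t\Omega_{ab}}Y$. By invariance of Haar measure,
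$$\mathbb E\Big[g'(\xi)\sum_{a<b}\partial_{ab}\xi\;\partial_{ab}\pi_S\Big]=-\mathbb E\Big[g(\xi)\sum_{a<b}\partial_{ab}^2\pi_S\Big]. \tag{C.1}$$

*The right side.* If $S$ contains both or neither of $a$ and $b$, the rotation fixes $\det Y_S$. Otherwise, let $S'$ be obtained from $S$ by exchanging $a$ and $b$. The pair $(\det Y_S,\pm\det Y_{S'})$ then rotates at unit speed, so $\partial_{ab}^2\pi_S=2(\pi_{S'}-\pi_S)$. Therefore
$$\sum_{a<b}\partial_{ab}^2\pi_S=-4(\Lambda\pi)_S .$$

*The left side.* Put $P=YY^\top$, so that $\xi=2\operatorname{tr}(HP)-\operatorname{tr}H$. Then $\partial_{ab}\xi=4(h_a-h_b)P_{ab}$, and
$$\sum_{a<b}(\partial_{ab}\xi)\,\Omega_{ab}Y=4(HP-PH)Y=4\big(HY-Y(Y^\top HY)\big).$$
The derivative of $\det Y_S$ in this direction is $4\big(\sum_{a\in S}h_a-\operatorname{tr}HP\big)\det Y_S$. Therefore
$$\sum_{a<b}\partial_{ab}\xi\;\partial_{ab}\pi_S=8\Big(\sum_{a\in S}h_a-\operatorname{tr}HP\Big)\pi_S=4(\omega_S-\xi)\,\pi_S .$$
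Substituting both sums into (C.1) proves the lemma. ∎

*Proof of Lemma 4.2.* By orthogonal invariance we may take $H$ diagonal. For $x>0$, using the principal branch, define
$$\Phi_S(x)=\mathbb E\big[(x-\mathrm i\xi)^{-q}\,\pi_S\big],\qquad \Psi(x)=\sum_S\Phi_S(x)=\mathbb E(x-\mathrm i\xi)^{-q}.$$
The function $\Psi$ is real, because $\xi$ has a symmetric law. It is positive for large $x$, because $\xi$ is bounded. So it suffices to show that $\Psi$ has no zero.

Apply Lemma 4.1 to $g(\xi)=(x-\mathrm i\xi)^{-q}$, and use
$$\mathrm i(\omega_S-\xi)=(x-\mathrm i\xi)-(x-\mathrm i\omega_S).$$
The left side of that lemma becomes $q\Phi_S+(x-\mathrm i\omega_S)\Phi_S'$. Hence
$$(x-\mathrm i\omega_S)\,\Phi_S'=\big((\Lambda-q)\Phi\big)_S. \tag{C.2}$$

Consider the Hermitian form $Q(x)=\Phi^*(q-\Lambda)\Phi$. Since $\Lambda$ is real symmetric and the $\omega_S$ are real, (C.2) gives
$$Q'(x)=-2\operatorname{Re}\sum_S(x-\mathrm i\omega_S)\,|\Phi_S'|^2=-2x\,|\Phi'|^2 .$$
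As $x\to\infty$, we have $Q(x)\to0$ and $\Psi'(x)\sim-qx^{-q-1}\ne0$. It follows that
$$Q(x)=2\int_x^\infty t\,|\Phi'(t)|^2\,\mathrm dt>0\qquad\text{for all }x>0 .$$

On the other hand, $q\le r$ and the spectral gap of $\Lambda$ is $r$. So $q-\Lambda$ is negative semidefinite on the orthogonal complement of the constants, and
$$0<Q(x)\le q\binom{2r}{r}^{-1}\Psi(x)^2 .$$
Thus $\Psi$ never vanishes. ∎

## Appendix D. Slow Mixing Below the Critical Rank

*Proof of Theorem 3.6.* Take $p=1$ and $d=m$. Write $U=u^\top$, and let $v_1,\dots,v_m\in\mathbb R^r$ be the rows of $V$. For $b>0$, take $X_1=e_1^\top$ and $X_i=b\,e_i^\top$ for $i\ge2$, with $\ell(\hat y)=\frac12|\hat y-2e_1|^2$. Then $L_0=2$ and
$$F=\frac12\big(\langle u,v_1\rangle-2\big)^2+\frac{b^2}2\sum_{i\ge2}\langle u,v_i\rangle^2+\frac12\big(|u|^2+|V|^2\big).$$

**(Step 1: The Critical Points.)** At a critical point, $v_i=0$ for $i\ge2$. Also $v_1=cu$ and $u=cv_1$, where $c=2-\langle u,v_1\rangle$. So either $T=0$ or $c=\pm1$. The case $c=-1$ would give $|u|^2=-3$, which is impossible.

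At $T=0$ the Hessian has the eigenvalue $-1$. The remaining critical points satisfy $v_1=u$ and $|u|=1$. They all have $F=3/2$, and since $F$ is coercive they are the global minima.

**(Step 2: The Law of $|u|$.)** Integrate out $V$, which is conditionally Gaussian. The density of $\rho=|u|$ under $\mu_s$ is proportional to
$$\psi_b(\rho)=\rho^{r-1}\,(b^{-2}+\rho^2)^{-(m-1)/2}\,(1+\rho^2)^{-1/2}\,e^{g(\rho^2)/s},\qquad g(x)=\frac{4x}{1+x}-x .$$
We have $0\le g(x)\le3x$ on $[0,1]$, and $g\ge1/2$ on $[1/4,1]$.

Let $a_0$, $a_1$ and $a_2$ be the integrals of $\psi_b$ over $[0,\sqrt s]$, $[\sqrt s,2\sqrt s]$ and $[1/2,1]$. As $b\to\infty$, the product of the first two factors of $\psi_b$ increases to $\rho^{r-m}$. This is not integrable at $0$, because $r\le m-1$. Hence
$$a_0\to\infty,\qquad a_1\le e^{12}s^{(r-m+1)/2},\qquad \lim_{b\to\infty}a_2\ge2^{-3/2}e^{1/(2s)} .$$

**(Step 3: A Test Function.)** Let $f$ equal $0$ for $\rho\le\sqrt s$ and $1$ for $\rho\ge2\sqrt s$, and be affine in $\rho$ in between. This bounded Lipschitz function is admissible by approximation. With $Z=\int_0^\infty\psi_b$,
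$$\operatorname{Var}_{\mu_s}f\ge\frac{a_0a_2}{(a_0+a_2)Z},\qquad\int|\nabla f|^2\,\mathrm d\mu_s=\frac{a_1}{sZ}.$$
Therefore
$$\liminf_{b\to\infty}C_{\rm PI}(\mu_s)\ge2^{-3/2}e^{-12}\,s^{(m-r+1)/2}\,e^{1/(2s)} .$$
Since $2^{-3/2}>e^{-2}$, every sufficiently large $b$ gives the stated bound. ∎
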